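# Tree Learning from Tuples of Any Size: Exact Dimension and Sharp Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a hierarchical tree on $n$ points from $k$-tuples, each labeled with the tree induced on it. For all $3\le k<n$, we prove that the Natarajan and DS dimensions of this problem equal $d=n-k+1$. We determine the realizable PAC sample complexity up to a factor $1+o(1)$ as $d\to\infty$ and $\varepsilon\to0$. At fixed confidence it is $(1+o(1))d/\varepsilon$. The optimal learner returns a single tree, in near-linear time when the labels are binary trees. We also obtain tight bounds for agnostic and online learning, with constants independent of $k$.

## 1 Introduction

Hierarchies in biology and data analysis are often assembled from partial observations. An annotator may pick the odd one out of three images, or a study may report the phylogeny of a subset of species. In both cases we see the restriction of an unknown tree to some of its leaves. We ask how many such observations are needed to predict further ones.

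Avdiukhin et al. (2023) studied this question for tuples of constant size $k$. Their main theorem places the realizable sample complexity between $\Omega((n+\log\frac1\delta)/\varepsilon)$ and $O((n\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon)$, and the agnostic one at $\Theta((n+\log\frac1\delta)/\varepsilon^2)$. When $k$ grows, their upper bounds lose a further factor $k\log k$. We find the sample complexity for every $k$, and in the realizable case we also find its leading constant.

### 1.1 Our Results

Throughout, $3\le k<n$ and $d=n-k+1$.

**PAC learning.** The learner receives independent labeled tuples from an unknown distribution. With probability $1-\delta$, its error must be within $\varepsilon$ of that of the best tree. A prediction is correct only if the whole tree on the tuple is correct. Let $\lambda=\lambda(d,\delta)>d$ be the solution of
$$\lambda-d-d\ln(\lambda/d)=\ln(1/\delta).$$
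It satisfies $d+\ln\frac1\delta\le\lambda\le d+\sqrt{2d\ln\frac1\delta}+\ln\frac1\delta$.

**Theorem 1.1 (Informal version of Theorem 4.5).** *In the realizable case, an efficient algorithm learns a tree from $\lceil\lambda/\varepsilon\rceil$ labeled $k$-tuples. Every learner needs $(1-o(1))\lambda/\varepsilon$ tuples as $d\to\infty$ and $\varepsilon\to0$, uniformly in $k$ and $\delta\le1/2$. In the agnostic case, the sample complexity is $\Theta((d+\log\frac1\delta)/\varepsilon^2)$.*

The tree has to be chosen with care. A learner that returns an arbitrary consistent tree can need $\Omega(\frac n\varepsilon\log\frac k\varepsilon)$ samples (Theorem 4.6).

**Online learning.** Here an adversary presents tuples one at a time, and each label is revealed after the prediction.

**Theorem 1.2 (Informal version of Theorem C.2).** *The optimal deterministic mistake bound is $d\log_2d\pm O(d)$. The optimal agnostic regret over $\tau$ rounds is $\Theta(\sqrt{\tau d\log d})$, once $\tau$ is at least this mistake bound.*

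| | Earlier bounds for general $k$ | This paper |
|---|---|---|
| Natarajan dimension | between $d$ and $n-2$ | $d$ |
| PAC realizable | $O((n+\log\frac1\delta)/\varepsilon)$, by voting | $(1+o(1))\lambda/\varepsilon$, by one tree |
| PAC agnostic | $\tilde O((n+\log\frac1\delta)/\varepsilon^2)$ | $\Theta((d+\log\frac1\delta)/\varepsilon^2)$ |
| Online realizable | $O(n\log n)$ | $d\log_2d\pm O(d)$ |
| Online agnostic | $O(\sqrt{\tau n\log n})$ | $\Theta(\sqrt{\tau d\log d})$ |

*Table 1. The middle column includes consequences of general learning theory (Section 1.3).*

### 1.2 Our Techniques

**Natarajan dimension.** We encode a tree by the depths at which pairs of points separate. A label then becomes a list of inequalities, and every satisfiable list has a pointwise least solution. We use the first example as an *anchor*, pinning its nodes to widely spaced depths. This leaves one degree of freedom for each of the other $n-k$ points. Our key technical result is that $n-k$ further examples already force the least solution.

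**Example.** Write $[a,b|c]$ for the triplet in which $c$ is the odd one out. On points $a,b,c,x$, the anchor $[a,b|c]$ separates $c$ at depth $4$, and separates $a$ from $b$ at depth $8$. The example $[a,x|c]$ pushes the separation of $a$ and $x$ down to depth $5$. The least solution is the tree $(((a,b),x),c)$. Adding $[a,b|x]$ and $[b,x|c]$ changes nothing.

**Sample complexity.** The $j$-th moment of the error is governed by the number of least solutions that mislabel exactly $j$ given examples. We bound this number by the skew Bollobás inequality. For the matching lower bound, we hide almost all points at random places in a small known tree. In the agnostic case, we generate candidate trees at several accuracies and select a chain of them, with a penalty for large changes along the chain.

**Littlestone dimension.** Each tuple omits only $d-1$ points. So when a new point appears, its label leaves only $O(d)$ places for it in any tree on the earlier points.

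**Non-binary trees.** All our bounds hold for both binary and non-binary trees. In the latter case, the realizable learner runs in polynomial rather than near-linear time.

### 1.3 Related Work

The closest work is Avdiukhin et al. (2023). Besides the bounds above, they show that the Natarajan dimension lies between $n-k+1$ and $n-2$, which settles $k=3$. They also show that the Littlestone dimension is $\Theta(n\log n)$ for constant $k$. Arvanitakis et al. (2026) prove that unrooted quartets have Natarajan dimension $\Theta(n)$.

General theory has since closed part of the gap. Building on Aden-Ali et al. (2023), Pabbaraju (2026) learns any class of DS dimension $D$ from $9.64(D+\log\frac2\delta)/\varepsilon$ realizable samples. Li (2026) shows that learning a sequence of labels costs no more than learning one, up to constants; see also Altabaa et al. (2026). Applied to the triplets inside a tuple, this gives $O((n+\log\frac1\delta)/\varepsilon)$ for every $k$. These learners vote and need not return a tree, and their bounds give neither the dependence on $n-k$ nor the constant. The general agnostic bounds of Cohen et al. (2025) and Pabbaraju (2026) lose logarithmic factors. The last three earlier bounds in Table 1 follow because there are $2^{O(n\log n)}$ trees.

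Our algorithm is a variant of BUILD (Aho et al., 1981), implemented as in Henzinger et al. (1999) and Holm et al. (2001). Other variants handle non-binary constraints (Ng and Wormald, 1996) and dated nodes (Bryant et al., 2004). The existence of a least solution is the classical subdominant ultrametric argument.

Small forcing subsets underlie stable sample compression (Bousquet et al., 2020). Moment bounds like ours are known for nondegenerate optimization problems (Gärtner and Welzl, 2001; Campi and Garatti, 2008). Our sharp lower bound adapts the random-path construction of Li, Long and Srinivasan (2001), and Theorem 4.6 uses a coupon-collector argument in the spirit of Auer and Ortner (2007). The agnostic proof combines Dudley's chaining with covers generated by a realizable learner, as in Hopkins et al. (2022) and Cohen et al. (2025).

## 2 Preliminaries

**Definition 2.1.** A *tree* on a set $U$ is a rooted unordered tree with leaf set $U$ whose internal nodes have at least two children. For $t\subseteq U$, the *restriction* $T|_t$ is the subtree spanned by $t$, with one-child nodes suppressed.

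**$k$-tuple constraints.** Fix a set $V$ of $n$ points. An *example* is a pair $(t,y)$, where $t$ is a $k$-subset of $V$ and $y$ is a tree on $t$. A tree $T$ *satisfies* it if $T|_t=y$. The class $H_k^*$ consists of the maps $t\mapsto T|_t$ for all trees on $V$, and $H_k$ of those for binary trees. We write $H$ for either class. A family of examples, or a distribution, is *realizable* if one tree of $H$ satisfies all its examples.

**Padding.** Learning triplets on $d+2$ points reduces to learning $k$-tuples on $n$ points. Attach the other $k-3$ points one by one above the root, in a fixed order, and add them to every triplet.

**Sample complexity.** The error of a predictor $f$ is $\operatorname{err}(f)=\Pr_{(t,y)\sim\mathcal D}[f(t)\ne y]$.

**Definition 2.2.** $m_H^a(\varepsilon,\delta)$ is the least number of samples from which some learner, for every $\mathcal D$, achieves error at most $\min_{T\in H}\operatorname{err}(T)+\varepsilon$ with probability at least $1-\delta$. The learner may be randomized and may return any predictor. Restricting to realizable $\mathcal D$ defines $m_H^r(\varepsilon,\delta)$.

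**Definition 2.3.** A list of tuples is *N-shattered* if one can fix two distinct labels for each so that all combinations are realizable. It is *DS-shattered* (Daniely and Shalev-Shwartz, 2014) if there is a nonempty set $F$ of realizable label vectors with the following property: for every $y\in F$ and every coordinate, some vector in $F$ differs from $y$ in exactly that coordinate. The largest lengths of such lists are $\operatorname{NDim}(H)\le\operatorname{DS}(H)$.

**Lemma 2.4 (see Daniely et al., 2015).** *There are absolute constants $c,c_0>0$ such that, if $\operatorname{NDim}(H)\ge2$ and $\varepsilon,\delta\le c_0$, then*
$$m_H^r\ge c\,\frac{\operatorname{NDim}(H)+\ln\frac1\delta}{\varepsilon},\qquad m_H^a\ge c\,\frac{\operatorname{NDim}(H)+\ln\frac1\delta}{\varepsilon^2}.$$

**Lemma 2.5 (Skew Bollobás inequality; Frankl, 1982).** *Let $(B_i,J_i)$, $1\le i\le N$, be pairs of disjoint sets with $|B_i|\le r$ and $|J_i|\le j$. If $B_i\cap J_l\ne\emptyset$ whenever $i<l$, then $N\le\binom{r+j}{j}$.*

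## 3 Least solutions

This section assigns a canonical tree to every realizable sample and shows that $d$ of the examples determine it. The proofs are in Appendix A.

### 3.1 Depth function

**Definition 3.1.** A *depth function* is a map $s$ from unordered pairs of distinct points to nonnegative integers such that $s(ac)\ge\min\{s(ab),s(bc)\}$ for all distinct $a,b,c$.

The pairs $p$ with $s(p)\ge j$ form an equivalence relation $\Pi_j(s)$. We view an equivalence relation both as a set of pairs and as a partition into blocks. The blocks of $\Pi_0(s)\supseteq\Pi_1(s)\supseteq\cdots$ are the leaf sets of the nodes of a tree, denoted $T(s)$. The value $s(ab)$ depends only on the lowest common ancestor (LCA) of $a,b$ in $T(s)$, and it increases strictly down the tree.

Fix an order on $V$. For a node $v$ of a label $y$, let $\ell(v)$ be its smallest leaf. For an internal node $u$, let $P_u$ be the set of pairs $\ell(v)\ell(w)$, over distinct children $v,w$ of $u$.

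**Definition 3.2.** An example $(t,y)$ has the following *rules* for each internal node $u$ of $y$:

- *weak rules* $s(p)\ge s(q)$, for distinct $p,q\in P_u$;
- *strict rules* $s(p)\ge s(q)+1$, for $p\in P_u$ and $q\in P_{u'}$, if $u$ has a parent $u'$.

A binary label has $k-2$ strict rules and no weak rules.

**Lemma 3.3.** *A depth function $s$ obeys the rules of $(t,y)$ if and only if $T(s)|_t=y$.*

### 3.2 Anchor and basis

Fix an example $(t_0,y_0)$, called the *anchor*. For an internal node $u$ of $y_0$, put $\alpha_u=n(1+\operatorname{depth}(u))$. The *anchor rules* are $s(p)\ge\alpha_u$ for $p\in P_u$. Below, $S$ is a family of examples that is realizable together with the anchor.

**Lemma 3.4.** *Among the depth functions obeying the anchor rules and the rules of $S$, there is a pointwise least one, denoted $s_S$. Its values are at most $nk$, and $s_S(ab)=\alpha_{\operatorname{LCA}_{y_0}(a,b)}$ for $a,b\in t_0$.*

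Hence $T(s_S)$ satisfies $S$ and the anchor. Also, $B\subseteq S$ implies $s_B\le s_S$.

**Theorem 3.5.** *There is a subfamily $B\subseteq S$ with $|B|\le n-k$ and $s_B=s_S$.*

We call such a $B$ a *basis*. To find it, we pass from $\Pi_{j+1}(s_S)$ to $\Pi_j(s_S)$ by merging blocks, and keep one rule that forces each merge. The anchor accounts for all merges between blocks that meet $t_0$, which leaves at most $n-k$ merges overall.

**Lemma 3.6.** *The tree $T(s_S)$ can be computed in polynomial time. If all labels are binary, time $O((n+k|S|)\log^2n)$ suffices.*

## 4 PAC-learning and Natarajan Dimension

We start with the exact dimension. The *weight* of a depth function is the sum of its values.

**Theorem 4.1.** $\operatorname{NDim}(H)=\operatorname{DS}(H)=n-k+1$.

*Proof.* The lower bound is due to Avdiukhin et al. (2023). Fix a binary tree on a set $A$ of $k-1$ points, and two of its leaves. Each other point $x$ can independently be attached next to either leaf, so the $d$ tuples $A\cup\{x\}$ are N-shattered.

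For the upper bound, suppose that $F$ witnesses the DS-shattering of $t_0,\dots,t_r$ with $r>n-k$. As the anchor, take $t_0$ with any label that it has in $F$. Each $y\in F$ with this label on $t_0$ gives a least solution $s_y$. Choose $y$ for which $s_y$ has maximum weight.

A basis $B$ for $y$ omits some coordinate $i\ge1$. Let $y'\in F$ differ from $y$ exactly there. Then $y'$ still contains $B$, so $s_{y'}\ge s_B=s_y$, and maximality gives $s_{y'}=s_y$. This is impossible, since the two trees differ on $t_i$. ∎

**The learner.** Given $m\ge1$ examples, take the first as the anchor and the others as $S$, and return $T(s_S)$. For $H_k$, return a fixed binary refinement of this tree. Refining preserves every satisfied binary label.

**Theorem 4.2.** *On a realizable distribution, the error of this learner satisfies*
$$\mathbb E[\operatorname{err}^j]\le\prod_{i=0}^{j-1}\frac{d+i}{m+i}\qquad(j\ge1).$$
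*Consequently, $\mathbb E[\operatorname{err}]\le d/m$ and $\Pr[\operatorname{err}\ge\lambda(d,\delta)/m]\le\delta$.*

*Proof.* It suffices to treat $T(s_S)$. Condition on the anchor and draw $m-1+j$ further indexed examples. Call a set $J$ of $j$ indices *bad* if the least solution for the examples outside $J$ mislabels every example in $J$. By symmetry,
$$\mathbb E[\operatorname{err}^j]=\mathbb E[\text{number of bad sets}]\Big/\binom{m-1+j}{j}.$$

Fix the examples. List the bad sets $J_1,\dots,J_N$ so that their solutions $s_1,\dots,s_N$ have nonincreasing weight. These solutions are distinct, since $J_i$ is exactly the set of examples mislabeled by $T(s_i)$.

Let $B_i$ be a basis of the examples outside $J_i$. If $i<l$ and $B_i\cap J_l=\emptyset$, then $s_i=s_{B_i}\le s_l$. The order of the weights then forces $s_i=s_l$, a contradiction. Lemma 2.5 therefore gives $N\le\binom{d-1+j}{j}$, which proves the moment bound.

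For $0\le\theta<1$, it follows that
$$\mathbb E\,e^{\theta m\operatorname{err}}\le\sum_{j\ge0}\binom{d-1+j}{j}\theta^j=(1-\theta)^{-d}.$$
Markov's inequality with $\theta=1-d/\lambda$ gives $\Pr[m\operatorname{err}\ge\lambda]\le e^{d-\lambda}(\lambda/d)^d=\delta$. ∎

No learner does asymptotically better, at any confidence level.

**Theorem 4.3.** *For every $\gamma\in(0,1)$ there are $d_0$ and $\varepsilon_0>0$, depending only on $\gamma$, such that $m_H^r(\varepsilon,\delta)\ge(1-\gamma)\lambda(d,\delta)/\varepsilon$ whenever $d\ge d_0$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/2$.*

In the hard distribution, each of about $d$ points follows a hidden path in a widely branching tree. The learner cannot guess the part of a path below its deepest sampled node. The mass of that part is approximately exponential with mean $1/m$, and a sum of $d$ such variables has the tail appearing in Theorem 4.2. Appendix B contains the details, as well as the proofs of Theorems 4.4 and 4.6.

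**Theorem 4.4.** *There is an agnostic learner that returns a tree of $H$ and uses $O((d+\ln\frac1\delta)/\varepsilon^2)$ samples.*

Together with Lemma 2.4, Theorems 4.1–4.4 give the main result.

**Theorem 4.5.** *Let $3\le k<n$, $d=n-k+1$ and $H\in\{H_k,H_k^*\}$. For all $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$,*
$$(1-o(1))\,\frac{\lambda(d,\delta)}{\varepsilon}\le m_H^r(\varepsilon,\delta)\le\left\lceil\frac{\lambda(d,\delta)}{\varepsilon}\right\rceil,$$
*where $o(1)$ tends to zero as $d\to\infty$ and $\varepsilon\to0$, uniformly in $k$ and $\delta$. Moreover, for all $\varepsilon,\delta\le c_0$, with absolute constants,*
$$m_H^r(\varepsilon,\delta)=\Theta\!\left(\frac{d+\ln\frac1\delta}{\varepsilon}\right),\qquad m_H^a(\varepsilon,\delta)=\Theta\!\left(\frac{d+\ln\frac1\delta}{\varepsilon^2}\right).$$

An analysis that applies to all consistent trees, as the earlier one does, cannot give these bounds.

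**Theorem 4.6.** *There is an absolute constant $c>0$ with the following property. If $\varepsilon\le c$ and $n\ge k^2/\varepsilon$, then for some realizable distribution and every $m\le c\frac n\varepsilon\ln\frac k\varepsilon$, with probability at least $1/2$ some binary tree satisfies all $m$ samples and has error above $\varepsilon$.*

## 5 Conclusion

The number $n-k+1$ governs tree learning from $k$-tuples in both the PAC and online models. In the realizable PAC case, one efficiently computable tree attains the optimal sample complexity, including its leading constant. We have not determined the leading constant in the agnostic case, and we claim no running time bounds for the agnostic and online learners.

## Appendix A. Missing proofs from Section 3

*Proof of Lemma 3.3.* If $T(s)|_t=y$, then on $t$ the function $s$ depends only on the LCA in $y$ and increases strictly downward. So the rules hold.

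Conversely, the rules say that $s$ takes a single value $\sigma_u$ on each $P_u$, and that $\sigma_u$ increases strictly downward. The pairs in the sets $P_v$, for $v$ at or below $u$, connect the leaves under $u$. Hence $s\ge\sigma_u$ on all pairs of these leaves.

Now let $a,b$ lie under distinct children $v,w$ of $u$. Either $a=\ell(v)$ or $s(a\,\ell(v))>\sigma_u$, and likewise for $b$ and $\ell(w)$. The two smallest values of $s$ on any triangle are equal, so $s(ab)=s(\ell(v)\ell(w))=\sigma_u$. Thus $T(s)|_t=y$. ∎

*Proof of Lemma 3.4.* Let $T^*$ satisfy $S$ and the anchor. Identify the internal nodes of $y_0$ with the corresponding LCAs in $T^*$, and give each such node $u$ the value $\alpha_u$. Give every other internal node its parent's value plus one, or $0$ if it is the root.

There are fewer than $n$ internal nodes, so the values increase strictly downward and are at most $nk$. They define a depth function $s^*$ with $T(s^*)=T^*$. It obeys the anchor rules and, by Lemma 3.3, the rules of $S$.

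Each rule, and each inequality in Definition 3.1, bounds one value from below by a nondecreasing function of other values. Hence the pointwise minimum $s_S$ of all solutions is a solution.

If $a,b\in t_0$ have LCA $u$ in $y_0$, then the anchor rules at and below $u$ give $s_S(ab)\ge\alpha_u$, by the connectivity argument above. Also $s_S(ab)\le s^*(ab)=\alpha_u$. ∎

*Proof of Theorem 3.5.* Write $s=s_S$ and $\Pi_j=\Pi_j(s)$.

**Marking rules.** For $j\ge1$, let $\Gamma_j$ be the equivalence relation generated by $\Pi_{j+1}$ and the pairs of $\Pi_j$ that lie inside $t_0$. Start with $\Gamma=\Gamma_j$. Look for a rule of $S$ with $p\notin\Gamma$ that is either

- a strict rule $s(p)\ge s(q)+1$ with $q\in\Pi_{j-1}$, or
- a weak rule $s(p)\ge s(q)$ with $q\in\Gamma$.

Mark it, merge the two blocks of $\Gamma$ joined by $p$, and repeat while possible. Since $s$ obeys the rules, we always have $\Pi_{j+1}\subseteq\Gamma\subseteq\Pi_j$.

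We claim that the process ends with $\Gamma=\Pi_j$. Otherwise, lower $s$ from $j$ to $j-1$ on $\Pi_j\setminus\Gamma$. This replaces $\Pi_j$ by $\Gamma$ in the chain of relations, so the result $s'$ is a depth function. A rule can fail for $s'$ only if its left-hand pair $p$ was lowered. There are three cases.

- For an anchor rule, $p$ lies inside $t_0$, so it was not lowered.
- For a strict rule, termination gives $q\notin\Pi_{j-1}$, so $s'(q)\le j-2$.
- For a weak rule, termination gives $q\notin\Gamma$, so $s'(q)\le j-1$.

Thus $s'$ obeys all the rules, contradicting the minimality of $s$.

**Counting.** Let $f_j$ be the number of blocks of $\Pi_j$ disjoint from $t_0$. The relations $\Gamma_j$ and $\Pi_j$ induce the same partition of $t_0$, and $\Gamma_j$ has $f_{j+1}$ blocks disjoint from $t_0$. So exactly $f_{j+1}-f_j$ rules are marked at level $j$. For large $j$ all blocks are singletons and $f_j=n-k$. The total is therefore at most $n-k$. Let $B$ contain, for each marked rule, one example having that rule.

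**Recovering $s$.** Put $\Pi'_j=\Pi_j(s_B)$. Since $s_B\le s$, it suffices to prove $\Pi_j\subseteq\Pi'_j$. We use induction on $j$, the case $j=0$ being trivial. Fix $j\ge1$. We show that $\Pi_i\subseteq\Pi'_j$ for all $i\ge j$ by downward induction on $i$. This is trivial for large $i$.

Suppose that $\Pi_{i+1}\subseteq\Pi'_j$. By Lemma 3.4, $s_B$ and $s$ agree inside $t_0$, so $\Gamma_i\subseteq\Pi'_j$. Follow the merges of level $i$ in order, maintaining $\Gamma\subseteq\Pi'_j$.

- A marked strict rule has $q\in\Pi_{i-1}\subseteq\Pi_{j-1}\subseteq\Pi'_{j-1}$.
- A marked weak rule has $q\in\Gamma\subseteq\Pi'_j$.

In both cases $s_B$ obeys the rule, so $p\in\Pi'_j$ and the merge preserves the inclusion. At the end $\Gamma=\Pi_i$, which completes both inductions. ∎

*Proof of Lemma 3.6.* Let $\Pi_0$ have a single block. For $j\ge1$, let $\Pi_j$ be the smallest equivalence relation that contains the pair $p$ of

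- every anchor rule with $\alpha_u\ge j$,
- every strict rule with $q\in\Pi_{j-1}$, and
- every weak rule with $q\in\Pi_j$.

By induction, $\Pi_{j+1}\subseteq\Pi_j\subseteq\Pi_j(s_S)$. These relations therefore define a depth function that is at most $s_S$. It obeys all the rules, so it equals $s_S$. Only $nk+1$ levels are needed, and each is computed by repeated merging in polynomial time.

For binary labels there are no weak rules. Then $\Pi_j$ consists of the components of a graph with $O(k+k|S|)$ edges, which only loses edges as $j$ grows. Maintain this graph with the structure of Holm et al. (2001), keeping a counter for parallel edges. The structure supports updates in amortized time $O(\log^2n)$, and it can report the size of a component and list its points.

Check all strict rules once at level $1$. After that, whenever a component splits, scan the strict rules whose pair $q$ touches the smaller part. If $q$ has just been separated, schedule the edge $p$ for deletion at the next level. Each rule is scanned $O(\log n)$ times, each edge is deleted once, and levels without deletions are skipped. The splits and their levels give $T(s_S)$ within the stated time. ∎

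## Appendix B. Missing proofs from Section 4

### B.1 The leading constant

*Proof of Theorem 4.3.* Suppose the theorem fails for some $\gamma$. Then there is a sequence of instances with $d\to\infty$, $\varepsilon\to0$ and $\delta\le1/2$ in which $m\le(1-\gamma)\lambda/\varepsilon$ samples suffice. By padding, we may work with triplets on $d+2$ points. All our targets will be binary.

Put $\phi(x)=x-1-\ln x$, so that $\delta=e^{-d\phi(\lambda/d)}$. Pass to a subsequence on which $\lambda/d\to x\in[1,\infty]$.

**Case 1: $x=\infty$.** Here $\delta=e^{-(1-o(1))\lambda}$. Take two trees that differ on one triplet and agree on another. Give the first triplet mass $(1+\gamma)\varepsilon$ and the second the remaining mass. For one of the two trees, the learner fails with probability at least
$$\tfrac12\bigl(1-(1+\gamma)\varepsilon\bigr)^m\ge e^{-(1-\gamma^2+o(1))\lambda}>\delta,$$
a contradiction.

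**Case 2: $x<\infty$.** Set
$$x_0=(1-\gamma/2)x,\qquad x_1=\max\{1,(1-\gamma/4)x\},\qquad \rho=\frac{x_1-x_0}{5},\qquad \mu=\frac{x_0d}{\varepsilon}.$$
Give the learner a Poisson number of samples with mean $\mu$. This number is below $m$ with probability $e^{-\Omega(d/\varepsilon)}=o(\delta)$, so the learner still fails with probability at most $(1+o(1))\delta$.

We construct a random target on which the failure probability is $1-o(1)$ if $x_1=1$, and at least $e^{-(\phi(x_1)+o(1))d}$ if $x_1>1$. The first bound contradicts $\delta\le1/2$. The second contradicts $\delta=e^{-(\phi(x)+o(1))d}$, because $1<x_1<x$.

**Construction.** Choose an integer $h$ with $x_1(1-e^{-\rho h/x_1})\ge x_1-\rho$. Then choose an integer $b$ with $2(2h^2/b)^{1/h}\le e^{-\phi(x_1)-1}$. Both are constants. Let $\mathcal B$ be the complete $b$-ary tree of height $h$, and let $N$ be its number of non-root nodes.

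Reserve two points $a_v,c_v$ for each non-root node $v$. For a leaf $v$, put $T_v=(a_v,c_v)$. For an internal node $v$, let $R_v$ be a binary tree joining the trees $T_w$ of its children $w$. If this $v$ is not the root, put $T_v=((a_v,R_v),c_v)$.

Call the other $D=d+2-2N$ points $z_1,\dots,z_D$. Assign to each $z_i$ an independent uniform leaf $w_i$ of $\mathcal B$. The target is $R_{\mathrm{root}}$, where for each leaf $w$ we replace $a_w$ by a binary tree on $a_w$ and the points assigned to $w$. The triplet $\{z_i,a_v,c_v\}$ then has label $[z_i,a_v|c_v]$ if $v$ lies on the path from the root to $w_i$, and label $[a_v,c_v|z_i]$ otherwise.

Give each of these $DN$ triplets mass $\rho/\mu$. Their total mass is $O(\varepsilon)$. Put the remaining mass on one triplet of reserved points.

**Unseen parts of the paths.** Let $u_i$ be the deepest node on the path to $w_i$ whose triplet with $z_i$ was sampled, or the root if there is none. Put $G_i=h-\operatorname{depth}(u_i)$. The $G_i$ are independent, with $\Pr[G_i\ge g]=e^{-\rho g}$ for integers $0\le g\le h$. So they are distributed as $\min\{h,\lfloor E_i/\rho\rfloor\}$, where the $E_i$ are independent exponentials of mean $1$. Therefore the event
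$$\rho\sum_iG_i\ge(x_1-3\rho)D\tag{1}$$
is at least as likely as the event
$$\sum_i\min\{E_i,\rho h\}\ge(x_1-2\rho)D\quad\text{and}\quad\sum_iE_i\le x_1D+D^{2/3}.\tag{2}$$

If the $E_i$ had mean $x_1$, then (2) would have probability $1-o(1)$, by the choice of $h$ and Chebyshev's inequality. On (2), the ratio of the mean-$1$ density to the mean-$x_1$ density is
$$x_1^De^{-(1-1/x_1)\sum_iE_i}\ge e^{-D\phi(x_1)-D^{2/3}}.$$
So (1) has probability at least $e^{-(\phi(x_1)+o(1))d}$, and probability $1-o(1)$ when $x_1=1$.

**Guessing rarely helps.** Call $i$ *lucky* if the learner's predictor errs on fewer than $G_i$ of the triplets $\{z_i,a_v,c_v\}$. Let $Q_i$ be the set of nodes $v$ for which it predicts $[z_i,a_v|c_v]$. If $i$ is lucky, then $|Q_i|\le2h$, and the path to $w_i$ passes through a node of $Q_i$ deeper than $u_i$.

Fix a set $I$ of indices. Condition on the unlabeled sample, the learner's random bits, and the $w_i$ with $i\notin I$. The labels, and hence all sets $Q_i$, are then determined by the vector $(u_i)_{i\in I}$. A given vector occurs with all of $I$ lucky with probability at most
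$$\prod_{i\in I}2h\,b^{-\operatorname{depth}(u_i)-1}.$$
Only depths $l<h$ contribute, and there are $b^l$ nodes of depth $l$. Summing over the vectors gives $(2h^2/b)^{|I|}$. Hence at least $D/h$ indices are lucky with probability at most
$$2^D(2h^2/b)^{D/h}\le e^{-(\phi(x_1)+1)D},$$
which is negligible compared with the probability of (1).

If (1) holds and fewer than $D/h$ indices are lucky, then for large $d$,
$$\mu\cdot\operatorname{err}\ge\rho\Bigl(\sum_iG_i-D\Bigr)\ge(x_0+\rho)D>x_0d=\mu\varepsilon.$$
The learner fails on this event, which gives the claimed failure probability. ∎

### B.2 The agnostic case

*Proof of Theorem 4.4.* It suffices to achieve excess error $11\varepsilon$. For a tree $f$, let $C(f)$ be the set of examples it satisfies, and put $a(f)=\mathcal D(C(f))$. Let $C^*$ and $a^*$ be these quantities for a best tree of $H$. Put $\Lambda=d+\ln\frac1\delta$ and $J=\lceil\log_2\frac1\varepsilon\rceil$.

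**Candidates.** For $1\le j\le J$, put $\delta_j=\delta2^{-j-2}$ and draw $m_j=\lceil2^{j+3}\lambda(d,\delta_j)\rceil$ examples. In total these are $O((\Lambda+J)/\varepsilon)=O(\Lambda/\varepsilon^2)$ examples. Let $F_j$ consist of one fixed tree of $H$ and the outputs of the realizable learner on all nonempty realizable subsequences of the $j$-th sample. By Theorem 3.5, subsequences of length at most $d$ produce all these outputs. Thus
$$\ln|F_j|\le d\ln(em_j/d)=O(j\Lambda).$$

With probability at least $1-\delta/2$, every $F_j$ contains a tree $f_j^*$ with
$$\mathcal D\bigl(C^*\setminus C(f_j^*)\bigr)\le2^{-j}.\tag{3}$$
Indeed, (3) is automatic if $a^*\le2^{-j}$. Otherwise, at least $a^*m_j/2$ examples fall in $C^*$, except with probability $e^{-a^*m_j/8}\le\delta_j$. Given their number, they are independent samples from the realizable distribution $\mathcal D(\cdot\mid C^*)$. By Theorem 4.2, except with probability $\delta_j$, the output on them misses a part of $C^*$ of mass at most $2\lambda(d,\delta_j)/m_j\le2^{-j}$.

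**Selection.** A *chain* is a sequence $(f_1,\dots,f_l)$ with $1\le l\le J$ and $f_j\in F_j$. With the convention $C(f_0)=\emptyset$, define
$$g_j=\mathbf 1_{C(f_j)}-\mathbf 1_{C(f_{j-1})},\qquad \eta_j=\varepsilon2^{j/2}/4\le1/2.$$
Draw $M$ fresh examples, and let $\hat{\mathbb E}$ denote the average over them. The learner returns the last tree of a chain maximizing
$$\Phi=\sum_{j\le l}\hat{\mathbb E}\bigl[g_j-\eta_j|g_j|\bigr].$$

The variable $g_j-\eta_j|g_j|$ has absolute value at most $3/2$ and second moment at most $\frac94\mathbb E|g_j|$. Apply Bernstein's inequality, with a union bound over all $j$ and all pairs $(f_{j-1},f_j)$. With probability at least $1-\delta/2$, each such average differs from its mean by at most
$$O\Bigl(\sqrt{\mathbb E|g_j|\,j\Lambda/M}+j\Lambda/M\Bigr)\le\eta_j\mathbb E|g_j|+O\Bigl(\frac{j\Lambda}{\eta_jM}\Bigr).$$
Since $\sum_jj2^{-j/2}$ converges, the last terms sum to at most $\varepsilon$ for a suitable $M=O(\Lambda/\varepsilon^2)$. Every chain then satisfies
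$$a(f_l)-2\sum_{j\le l}\eta_j\mathbb E|g_j|-\varepsilon\le\Phi\le a(f_l)+\varepsilon.\tag{4}$$

**A good chain.** Follow $f_1^*,f_2^*,\dots$ and stop at the first $l$ with $a(f_l^*)\ge a^*$, or at $l=J$ if there is none. Put $\Delta=\max\{0,a(f_l^*)-a^*\}$. By the stopping rule and (3), $a(f_l^*)-\Delta\ge a^*-\varepsilon$. For $0\le j\le l$,
$$\mathcal D\bigl(C(f_j^*)\,\triangle\,C^*\bigr)=a(f_j^*)-a^*+2\mathcal D\bigl(C^*\setminus C(f_j^*)\bigr)\le2^{1-j}+\Delta\,\mathbf 1[j=l].$$
Hence $\mathbb E|g_j|\le6\cdot2^{-j}+\Delta\,\mathbf 1[j=l]$, and
$$2\sum_{j\le l}\eta_j\mathbb E|g_j|\le3\varepsilon\sum_{j\ge1}2^{-j/2}+\Delta\le8\varepsilon+\Delta.$$
By the left inequality in (4), this chain has $\Phi\ge a^*-10\varepsilon$. By the right inequality, the returned tree $f$ has $a(f)\ge a^*-11\varepsilon$. ∎

### B.3 Arbitrary consistent trees

*Proof of Theorem 4.6.* Put $g=\lfloor k/3\rfloor$, $L=\lfloor g/(4\varepsilon)\rfloor$ and $D=\lfloor n/(2g)\rfloor$. For small $c$ we have $L\ge16$. The binary target has $g$ disjoint subtrees, called *groups*. Each consists of $L$ *cherries* (pairs of sibling leaves) and $D$ *free* points. The groups use at most $n/18+n/2$ points.

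A random tuple takes a uniform cherry and a uniform free point from each group, independently, together with $k-3g$ fixed points outside the groups.

Let $m\le\frac14DL\ln L$; this threshold is $\Omega(\frac n\varepsilon\ln\frac k\varepsilon)$. For a free point, let $Z$ count the cherries of its group that are never sampled with it. Then
$$\mathbb EZ=L\Bigl(1-\frac1{DL}\Bigr)^m\ge\sqrt L.$$
The indicators summed in $Z$ are pairwise negatively correlated, so $\Pr[Z=0]\le1/\mathbb EZ\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the free points have such a cherry.

Move each of these points inside the subtree of one such cherry. The new tree satisfies the whole sample. If a fraction $\theta_i$ of the free points moved in group $i$, its error is
$$1-\prod_i(1-\theta_i/L)\ge1-e^{-g/(2L)}\ge1-e^{-2\varepsilon}>\varepsilon.\qquad∎$$

## Appendix C. Littlestone Dimension and Online Learning

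Consider complete binary decision trees whose nodes carry tuples, with two distinct labels on the outgoing edges of each node. The *Littlestone dimension* $\operatorname{LDim}$ is the largest depth of such a tree in which every root-to-leaf path is realizable.

The *sequential graph dimension* $\operatorname{SG}$ is the Littlestone dimension of the binary class $(t,y)\mapsto\mathbf 1[T|_t=y]$. Asking about one of the two labels at each node shows that $\operatorname{LDim}\le\operatorname{SG}$.

**Theorem C.1 (Daniely et al., 2015; Hanneke et al., 2023).** *For a class with finite domain and label set, the optimal deterministic mistake bound in the realizable case is $\operatorname{LDim}$. For $\tau\ge\operatorname{LDim}$ rounds, the optimal expected agnostic regret is $\Omega(\sqrt{\tau\operatorname{LDim}})$ and $O(\sqrt{\tau\operatorname{SG}})$.*

**Theorem C.2 (Formal version of Theorem 1.2).** *For $3\le k<n$ and $H\in\{H_k,H_k^*\}$,*
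$$\sum_{i=1}^{d+1}\lfloor\log_2i\rfloor\le\operatorname{LDim}\le\operatorname{SG}\le d+d\log_2(3d).$$
*Hence the optimal deterministic mistake bound is $d\log_2d\pm O(d)$, and the optimal regret for $\tau\ge\operatorname{LDim}$ is $\Theta(\sqrt{\tau d\log d})$.*

*Proof.* **Lower bound.** Like Avdiukhin et al. (2023), we encode sorting. By padding, consider triplets on a point $o$ and $d+1$ other points. A linear order of the latter defines a binary tree in which they split off one by one, with $o$ at the bottom. The triplet $\{o,a,b\}$ then compares $a$ with $b$.

Insert the points in turn. Locate the $i$-th by binary search among $2^{\lfloor\log_2i\rfloor}$ consecutive positions out of the $i$ available. Both answers to every comparison are realizable, which gives the stated depth.

**Upper bound.** We first count the ways to insert a point. A tree $Q$ with $l$ leaves and $i$ internal nodes has $l+2i$ extensions by a new leaf: the leaf is attached above a node or as a child of an internal node. Deleting a leaf of $Q$ lowers this number by at most $3$.

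For a nonempty set $W$ of leaves, restriction maps the extensions of $Q$ onto those of $Q|_W$. So if $W$ omits at most $d-1$ leaves of $Q$, each extension of $Q|_W$ comes from at most $3(d-1)+1\le3d$ extensions of $Q$. The same bound holds for empty $W$, since $Q$ then has at most $d-1$ leaves.

We now give a halving algorithm that predicts whether the target satisfies $(t,y)$. It keeps a set $U$ of points, initially empty, and a set $\mathcal V$ of trees on $U$ that contains the restriction of the target.

- If $t\subseteq U$, it follows the majority of $\mathcal V$ and discards the trees that were wrong. A mistake at least halves $\mathcal V$.
- If $t\not\subseteq U$, it answers "no". After a mistake, it adds $t$ to $U$ and replaces $\mathcal V$ by all extensions of its members that satisfy $(t,y)$.

The first mistake of the second kind adds $k$ points and leaves $|\mathcal V|=1$. Only $d-1$ points remain, so there are at most $d$ mistakes of this kind.

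View the later points as inserted one at a time. At each insertion, $y$ fixes the position of the new point relative to the points of $t$ already present. These omit at most $|V\setminus t|=d-1$ of the current leaves. So each insertion multiplies $|\mathcal V|$ by at most $3d$. Since $\mathcal V$ never becomes empty, there are at most $d\log_2(3d)$ mistakes of the first kind.

This bounds $\operatorname{SG}$, and Theorem C.1 gives the remaining claims. ∎
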